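# Exact State Recovery without a Codebook for Witsenhausen Counterexample with Causal Encoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the causal-encoding noncausal-decoding Witsenhausen counterexample, zero estimation cost at low power has been obtained from random block codes, as a limit in the block length. We show that no codebook is needed and that the error can be exactly zero. Consider the controller that rounds the source to a grid of step $\Delta$, shifted by $\beta>1$ times the previous state. One decoder recovers its whole trajectory almost surely from the infinite noisy output, for every source sequence, if and only if $\beta$ is transcendental and an entropy inequality holds. For $\beta=\pi$ and noise variance $N$, the step $\Delta^2=17.08N$ suffices, and the power is within a factor $1.0001$ of the minimum as $N\to0$.

In the second part, we treat all source and noise variances. Every power above the minimum needed by arbitrary block codes suffices for exact recovery with a deterministic time-invariant controller. It consists of finitely many quantizers and the scalar recursion $\theta\mapsto\beta(\theta+\text{index})\bmod 1$. Every sufficiently large transcendental $\beta$ works, for almost every initial value. The results assume exact real arithmetic and give no bound on decoding delay or complexity.

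## I. Introduction

Witsenhausen's counterexample [1] shows that a controller can profit from making the state easier for another controller to estimate. In its vector-valued version [2], this becomes a coding problem. For a noncausal encoder, the power needed for asymptotically perfect estimation was studied in [3], [4].

For a causal encoder, Zhao, Oechtering and Le Treust characterized the achievable costs [5], building on causal state communication [6]. Their zero estimation cost (ZEC) scheme [7] makes the average error vanish at a power $P^*$ that can be far below the source variance. They asked whether $P^*$ is the minimum, and later lowered it with finer quantizers [5]. These schemes specify single-letter distributions. The controller itself comes from a random block-Markov code, so it is not exhibited, its memory grows with the block length, and its error vanishes only in the limit.

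We show that the entire block-coding gain at zero estimation cost is available from a first-order recursion.

- For a rounding controller with one feedback gain $\beta>1$, we find the necessary and sufficient condition for error-free recovery of every source-driven trajectory (Theorem 3). No algebraic gain works. The gains $e$ and $\pi$ work at nearly optimal power when the noise is small (Corollary 4).
- For all variances, a recursion that switches among finitely many quantizers gives error-free recovery at every power above the minimum over all control designs (Theorem 8). The gain must be large and transcendental, and a null set of initial values is excluded.

Almost sure recovery of an infinite signal from noise was studied by Furstenberg [8] and by Lev, Peled and Peres [9]. Our controllers resemble convolutional lattice codes [10], chaotic analog codes [11] and spinal codes [12]. The first use minimum-phase filters and are evaluated by union bounds and simulation. The last reach capacity by using a random hash function as the recursion.

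The proof draws on the theory of self-similar measures. Following Hochman [13], Varjú showed that Bernoulli convolutions with a transcendental parameter in $(1/2,1)$ have full dimension [14]. The exact overlaps conjecture on the line was recently settled in [15], [16]. These results concern independent digits, and [17] treats ergodic digits under a separation condition. We need the law of the digits *given the noisy output*, which is random and dependent. Proposition 9 supplies the required statement, with a full proof. Its combinatorial step is a conditional variant of the central idea of [15], [16], and its ergodic step is modeled on the drift argument of Benoist and Quint [18].

Section II states the model. Section III treats the rounding scheme and Section IV the general recursion. Section V concludes, and the longer proofs are in the Appendix.

## II. System Model

The source $X_{0,t}\sim\mathcal N(0,Q)$ and the noise $Z_t\sim\mathcal N(0,N)$ are independent i.i.d. sequences, with $Q,N>0$. The state and the output are
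$$X_{1,t}=X_{0,t}+U_t,\qquad Y_t=X_{1,t}+Z_t,\qquad t\ge1 .$$
We write $Y^n=(Y_1,\dots,Y_n)$ and $X_1^n=(X_{1,1},\dots,X_{1,n})$, allowing $n=\infty$. Logarithms are natural, $\langle x\rangle$ is the fractional part of $x$, and $h_b$ is the binary entropy.

**Definition 1.** A *causal controller* is a sequence of measurable maps $U_t=f_t(X_0^t)$. Its costs are
$$P=\limsup_n\frac1n\mathbb E\|U^n\|^2,\qquad S=\limsup_n\frac1n\mathbb E\big\|X_1^n-\mathbb E[X_1^n|Y^n]\big\|^2 .$$
It is *exact* if $X_1^\infty$ is almost surely a measurable function of $Y^\infty$.

Exactness means that a decoder with the whole output never errs. The condition $S=0$ concerns a decoder that stops at time $n$. We will prove both.

As in [5], [7], a pair $(P,S)$ is *achievable* if there are causal encoders and noncausal decoders, one pair for each block length, whose empirical power and squared error converge in $L^1$ to $(P,S)$.

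**Theorem 2** ([5, Theorem II.3]). *The pair $(P,S)$ is achievable if and only if there is a distribution*
$$\mathcal P_{X_0}\mathcal P_{W_1}\mathcal P_{W_2|X_0,W_1}\mathcal P_{U|X_0,W_1}\mathcal P_{X_1,Y|X_0,U}\mathcal P_{\hat X|W_1,W_2,Y},$$
*with the given source and channel, such that $I(W_2;X_0|W_1)\le I(W_1,W_2;Y)$, $P=\mathbb EU^2$ and $S=\mathbb E(X_1-\hat X)^2$.*

Our benchmark is
$$P_{\min}=\inf\{P:(P,0)\text{ is achievable}\}.$$
Every causal controller with $S=0$ has $P\ge P_{\min}$. Indeed, repeating its first $n$ steps independently achieves their expected costs, and the achievable set is closed. We use only the converse part of Theorem 2, and only to compare our controllers with $P_{\min}$.

## III. The Recursive Rounding Scheme

Fix $\beta>1$ and $\Delta>0$. Starting from $X_{1,0}=0$, the controller moves the source to the nearest point of a shifted grid:
$$X_{1,t}=\beta X_{1,t-1}+\Delta\cdot\operatorname{round}\Big(\frac{X_{0,t}-\beta X_{1,t-1}}{\Delta}\Big).\tag{1}$$
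Although $\beta>1$, the action always satisfies $|U_t|\le\Delta/2$. The shift is independent of $X_{0,t}$. Hence the expansion $\operatorname{dist}(x,\mathbb Z)^2=\frac1{12}+\sum_{j\ge1}\frac{(-1)^j}{\pi^2j^2}\cos2\pi jx$ gives
$$P\le\frac{\Delta^2}{12}\Big(1+2e^{-2\pi^2Q/\Delta^2}\Big).\tag{2}$$

Let $\sigma^2=N/\Delta^2$. Let $\bar h(\beta,\sigma)$ be the differential entropy rate of the stationary process $V_t=\langle(Z_t-\beta Z_{t-1})/\Delta\rangle$. Appendix B shows that
$$-2\sum_{j\ge1}e^{-4\pi^2\beta^2\sigma^2j^2}\le\bar h(\beta,\sigma)\le0.\tag{3}$$

**Theorem 3.** *Consider the scheme (1).*

*(i) There is a measurable decoder that, for every deterministic source sequence, recovers $X_1^\infty$ from $Y^\infty$ with probability one if and only if $\beta$ is transcendental and*
$$\tfrac12\log(2\pi e\sigma^2)\le\bar h(\beta,\sigma).\tag{4}$$

*(ii) Suppose these two conditions hold. Then, for the Gaussian source and any noise variance $N'<N$, we have $S=0$. Moreover, at noise variance $N'$, the cost $S$ obtained with gain $\beta'$ tends to zero as $\beta'\to\beta$.*

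*(iii) If $\beta$ is algebraic, then for the Gaussian source and all $\Delta,N>0$,*
$$\inf_t\ \mathbb E\big(X_{1,t}-\mathbb E[X_{1,t}|Y^\infty]\big)^2>0 .$$

The proof is in Appendix B. Two trajectories of (1) differ at each time by $\Delta$ times an integer polynomial in $\beta$. If $\beta$ is algebraic, they can separate and merge again, and the noise can hide the excursion. If $\beta$ is transcendental, they never merge. The substance of the theorem is that this qualitative property already gives recovery up to the entropy limit (4). Part (ii) shows that the average cost is stable under a small change of gain known to the decoder.

Since the decoder in (i) works for each source sequence, it works for any source independent of the noise. This includes a plant whose next state depends on $X_{1,t}$.

**Corollary 4.** *Let $\beta\ge5/2$ be transcendental, for example $e$ or $\pi$, and let $\Delta^2=17.08N$. Then (1) is exact, has $S=0$, and*
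$$P\le1.4234\,N\big(1+2e^{-1.155\,Q/N}\big).\tag{5}$$
*For fixed $Q$, $\limsup_{N\to0}P/P_{\min}\le1.0001$.*

*Proof.* Since $2\pi e=17.07946\ldots$, the left side of (4) is below $-1.5\cdot10^{-5}$. By (3), the right side is above $-1.1\cdot10^{-6}$. The same bounds give (4) at a slightly larger noise variance. Parts (i) and (ii) of Theorem 3 therefore apply, and (2) gives (5). Appendix D shows that $\liminf_{N\to0}P_{\min}/N\ge\pi e/6=1.42328\ldots$ ∎

The table compares (5) with the values of $P^*$ reported in [7], at $Q=1$.

| $N$ | 0.01 | 0.1 | 0.15 | 0.2 | 0.3 |
|---|---|---|---|---|---|
| ZEC block code [7] | 0.363 | 0.367 | 0.383 | 0.411 | 0.501 |
| Scheme (1), bound (5) | 0.015 | 0.143 | 0.214 | 0.287 | 0.446 |

To reach $P_{\min}$ at every noise level, we next replace the shifted grids by general quantizers.

## IV. The Recursive Scheme at Minimum Power

**Definition 5.** A *finite design* consists of:

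- a partition of $[0,1)$ into intervals $J_1,\dots,J_m$, each closed on the left and open on the right;
- measurable quantizers $q_1,\dots,q_m:\mathbb R\to\{0,\dots,L-1\}$;
- real levels $c(i,j)$.

Given a phase $\theta\in[0,1)$, it sets
$$W_1=i\ \text{ if }\theta\in J_i,\qquad W_2=q_{W_1}(X_0),\qquad X_1=c(W_1,W_2).\tag{6}$$
Its *nominal law* is the one obtained when $\theta$ is uniform and independent of $X_0$. Under this law, put
$$P_{\rm nom}=\mathbb E(X_1-X_0)^2,\qquad \Gamma=I(W_1,W_2;Y)-H(W_2|W_1).$$

The inequality $\Gamma\ge0$ is the information constraint of Theorem 2. A block code would read $W_1$ from a random codebook. We instead apply (6) at each time and update the phase by
$$\theta_{t+1}=\big\langle\beta(\theta_t+W_{2,t})\big\rangle .\tag{7}$$
The initial value $\theta_1$ is a fixed parameter known to the decoder. This controller is deterministic and time-invariant, and its only memory is $\theta_t$.

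**Theorem 6.** *For every finite design with $\Gamma>0$, there is $\beta_0$ with the following property. For every transcendental $\beta\ge\beta_0$ and Lebesgue-almost every $\theta_1$, the controller (6)–(7) is exact, has $S=0$, and has $P\le(1+4m/\beta)P_{\rm nom}$.*

**Lemma 7.** *For every $P>P_{\min}$, there is a finite design with $\Gamma>0$ and $P_{\rm nom}<P$.*

These are proved in Appendices C and D. Together they give the main result.

**Theorem 8.** *Let $Q,N>0$ and $P>P_{\min}$. There is a finite design such that, for every sufficiently large transcendental $\beta$ and almost every $\theta_1$, the controller (6)–(7) is exact, has $S=0$, and uses power less than $P$. No causal controller with power below $P_{\min}$ has $S=0$.*

**Remark 1.** The proof of exactness in Theorem 6 recovers all the indices $W_{2,t}$, and it works for any memoryless channel from $(W_1,W_2)$ to $Y$. In particular, let $W_{2,t}$ be i.i.d. finite-alphabet data and let $W_{1,t}$ be the input of a discrete memoryless channel. If the entropy of the data is below capacity, then (7) with suitable intervals conveys the infinite stream with error probability zero, under the same conditions on $\beta$ and $\theta_1$.

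## V. Conclusion

At zero estimation cost, a scalar recursion with a transcendental gain approaches the same minimum power as arbitrary block codes, and it allows error-free recovery from the infinite output. At small noise, the explicit rule (1) with $\beta=\pi$ is already nearly optimal.

The proof gives no rate at which the error decays with the decoder's delay, and no efficient decoder. We also do not know whether such recursions reach the boundary of the cost region at $S>0$, where Theorem 2 permits a noisy description $W_2$ of the source.

## Appendix

We use the I-MMSE identity [19]. If $X$ is a square-integrable vector and $G$ is an independent standard Gaussian vector, then
$$I(X;\sqrt sX+G)=\tfrac12\int_0^s\operatorname{mmse}(X|\sqrt uX+G)\,du .$$
The integrand is nonincreasing. For discrete $X$ and $N'<N$, the difference between the informations at the two noise levels is at most $H(X|X+\sqrt NG)$. Therefore
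$$\operatorname{mmse}(X|X+\sqrt{N'}G)\le\frac{2\,H(X|X+\sqrt NG)}{1/N'-1/N}.\tag{8}$$

### A. A dichotomy for expanding recursions

In this subsection, $(\xi_t,K_t,Y_t)_{t\in\mathbb Z}$ is any stationary ergodic process with values in $\mathbb R\times\mathbb Z\times\mathbb R$ such that $\mathbb E\xi_0^2<\infty$ and
$$\xi_t=\beta\xi_{t-1}+K_t+v(Y_t),$$
where $\beta>1$ and $v$ is bounded and measurable. We call the $K_t$ digits and write $\mathbf Y=(Y_t)_{t\in\mathbb Z}$. We assume:

- **(M)** Given $\xi_0$, the past $(K_t,Y_t)_{t\le0}$ and the future $(K_t,Y_t)_{t>0}$ are independent.
- **(R)** $\inf_n h(\xi_n|K^n,Y^n)>-\infty$.

Put $\delta=H(K_1|\xi_0,Y^\infty)$. Given $(K^t,Y^t)$, each of $\xi_0$ and $\xi_t$ determines the other. The chain rule and (M) thus give
$$H(K^n|\xi_0,\mathbf Y)=H(K^n|\xi_0,Y^\infty)=n\delta,\tag{9}$$
$$\frac1nH(K^n|\xi_0,Y^n)=\frac1n\sum_{j=1}^nH(K_1|\xi_0,Y^j)\ \downarrow\ \delta.\tag{10}$$

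**Proposition 9.** *If $\beta$ is transcendental, then $\delta=0$ or $I(\xi_0;Y^n)=o(n)$.*

So if the initial state carries information about the output at a positive rate, the two together determine every digit.

The next lemma says that addition greatly amplifies fine-scale entropy, unless a fixed fraction of the mass can be exchanged at one small scale. Using the entropy of sums to find such scales is the idea of [15], [16].

**Lemma 10.** *Let $\Lambda$ be a discrete real random variable of finite entropy, let $F$ be side information, and let $\rho>0$ and $k\ge2$. Suppose that*
$$\mathbb P(s\le|\Lambda-\Lambda'|\le5s)\le\frac1{2k}\tag{11}$$
*whenever $0<s\le\rho$ and $(\Lambda',F)$ has the same law as $(\Lambda,F)$. Then the sum $\Sigma$ of $k$ independent copies of $\Lambda$ satisfies*
$$H(\Sigma)\ge\frac{k}{192\,l\,(1+\log k)}\,H\big(\Lambda\,\big|\,\lfloor\Lambda/\rho\rfloor,F\big),\qquad l=\lceil\log_2(10k)\rceil .$$

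*Proof.* Let $\mu$ be the conditional law of $\Lambda$ given $F$. For $s\in\{\rho/4,\rho/8,\dots\}$, put
$$\ell(s)=\mathbb E\log\frac{\mu[\Lambda-4s,\Lambda+4s]}{\mu[\Lambda-2s,\Lambda+2s]} .$$
Telescoping gives
$$\sum_s\ell(s)=\mathbb E\log\frac{\mu[\Lambda-\rho,\Lambda+\rho]}{\mu\{\Lambda\}}\ge H\big(\Lambda\,\big|\,\lfloor\Lambda/\rho\rfloor,F\big).\tag{12}$$

*Reduction to two-point laws.* Fix $s$. Let $I_i=[is,(i+1)s)$ and $\mu_i=\mu(I_i)$. When $\Lambda\in I_i$, the ratio defining $\ell(s)$ is at most $\prod_{2\le|j|\le4}(1+\mu_{i+j}/\mu_i)$. Hence
$$\ell(s)\le\mathbb E\sum_{\{i,i'\}}(\mu_i+\mu_{i'})\,h_b\Big(\frac{\mu_i}{\mu_i+\mu_{i'}}\Big),$$
where the sum is over unordered pairs with $2\le|i-i'|\le4$.

Over the same pairs, $\mu=\frac16\sum\mu|_{I_i\cup I_{i'}}$. Each normalized restriction is a mixture of two-point laws with the same two weights, obtained by drawing one point from each cell. We can therefore enlarge $F$ to $F^*$ so that, given $F^*$,
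$$\Lambda=a+bB,\qquad B\sim\operatorname{Bernoulli}(p),\qquad p\le\tfrac12,\qquad s\le|b|\le5s .$$
Here $a,b,p$ are functions of $F^*$, and $\mathbb Eh_b(p)\ge\ell(s)/6$.

Take $B'$ with the same conditional law as $B$ and with $BB'=0$. Applying (11) to $\Lambda'=a+bB'$ gives $\mathbb Ep\le1/(4k)$.

One sign of $b$ carries at least half of $\mathbb Eh_b(p)$. When $b$ has the other sign, reveal $\Lambda$ in $F^*$ and set $p=0$. Now $b$ has a fixed sign, $\mathbb Ep\le1/(4k)$, and $\mathbb Eh_b(p)\ge\ell(s)/12$.

*Adding copies.* Take $k$ independent copies of $(\Lambda,F^*)$. Put $u=\sum_ip_i$ and $q=\prod_i(1-p_i)$. If $0<u\le1$, then $q\ge4^{-u}\ge u/4$ and $1-q\ge u/2$. Thus $h_b(q)\ge\frac u4\log\frac4u$, while
$$\sum_ih_b(p_i)\le u\log\frac{ek}u\le(1+\log k)\,u\log\frac4u .$$
The event $u-p_i\le\frac12$ implies $u\le1$. It is independent of $p_i$ and has probability at least $\frac12$ by Markov's inequality. Consequently,
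$$\mathbb Eh_b(q)\ge\frac{k\,\mathbb Eh_b(p)}{8(1+\log k)}\ge\frac{k\,\ell(s)}{96(1+\log k)} .\tag{13}$$

Because the $b_i$ share a sign, the conditional law of $\Sigma$ is a mixture of two-point laws with weights $q,1-q$ and spacing in $[s,5ks]$. Let $\tau$ be independent and uniform on $[0,2^l\rho)$, and let $D_r=\lfloor(\Sigma+\tau)/r\rfloor$. The two points have different values of $D_s$. They have the same value of $D_{2^ls}$ with probability at least $\frac12$. Concavity of conditional entropy gives
$$H(D_s|D_{2^ls},\tau)\ge\tfrac12\,\mathbb Eh_b(q).$$
Sum over $s$. Each dyadic increment $H(D_r|D_{2r},\tau)$ is counted at most $l$ times, so the left sides total at most $lH(\Sigma)$. Now apply (12) and (13). ∎

*Proof of Proposition 9.* Assume $\delta>0$. By stationarity, almost surely
$$\xi_t=-\sum_{u>t}\beta^{t-u}\big(K_u+v(Y_u)\big).\tag{14}$$
We work on the space $\Omega$ of sequences $\omega=(K_t,Y_t)_{t\in\mathbb Z}$ for which these series converge absolutely, and define $\xi_t$ by (14) everywhere on $\Omega$. Let $T$ be the left shift.

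*Step 1: a linear amount of entropy lies below every scale.* By (M) and (R), the mutual information $\mathcal E$ between the past and the future satisfies
$$\mathcal E\le I\big((K_t,Y_t)_{t\le0};\xi_0\big)=h(\xi_0)-\lim_nh(\xi_n|K^n,Y^n)<\infty .$$
Also $I(K_{\le0};K_{>0}|\mathbf Y)\le\mathcal E$. The chain rule and stationarity then give
$$I(K^n;K_{\le0},K_{>n}|\mathbf Y)\le I(K_{\le n};K_{>n}|\mathbf Y)+I(K_{>0};K_{\le0}|\mathbf Y)\le2\mathcal E .$$

Fix $\rho>0$ and put
$$\Lambda_n=\sum_{t=1}^n\beta^{n-t}K_t,\qquad C_n=\lfloor\Lambda_n/\rho\rfloor,\qquad F_n=(\mathbf Y,K_{\le0},K_{>n}).$$
The difference $\Lambda_n-\xi_n$ is a function of $(\xi_0,\mathbf Y)$. Hence
$$H(C_n|\xi_0,\mathbf Y)\le H(\lfloor\xi_n/\rho\rfloor)+\log2=:c_\rho,$$
a finite constant independent of $n$. By (9), $H(K^n|C_n,\mathbf Y)\ge n\delta-c_\rho$.

Since $\beta$ is transcendental, $\Lambda_n$ determines $K^n$. This is the only use of transcendence. As $C_n$ is a function of $K^n$, we obtain
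$$H(\Lambda_n|C_n,F_n)=H(K^n|C_n,F_n)\ge n\delta-c_\rho-2\mathcal E .\tag{15}$$

*Step 2: exchanging digits in the remote past.* A sum of $k$ independent copies of $\Lambda_n$ is a function of $n$ integer sums, each of variance $k\operatorname{Var}K_1$. Its entropy is therefore at most
$$\frac n2\log\Big(2\pi e\big(k\operatorname{Var}K_1+\tfrac1{12}\big)\Big).$$
Compare this with (15). We can fix $k$, independently of $\rho$, so that the conclusion of Lemma 10 fails for $(\Lambda_n,F_n)$ once $n$ is large. Then (11) fails for some $s\le\rho$. Put $\varepsilon=1/(2k)$. We deduce the following.

> For all $r>0$ and $m\in\mathbb N$, there are random sequences $\omega,\omega'$, each of law $\mathbb P$, that differ only in digits indexed by a fixed finite subset of $(-\infty,-m]$, and such that
> $$\eta=\sum_t\beta^{-t}(K'_t-K_t)\quad\text{satisfies}\quad\mathbb P(r\le|\eta|\le5\beta r)\ge\varepsilon.\tag{16}$$

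To see this, take $\rho=r\beta^{-m}$ and a coupling that violates (11). Since $(\Lambda_n,F_n)$ determines $\omega$, this couples two sequences that differ only in $K^n$. Choose the integer $m'\ge m$ with $r\le\beta^{m'}s<\beta r$. Shift both sequences so that the block ends at time $-m'$. Then $\eta=\beta^{m'}(\Lambda_n'-\Lambda_n)$, which proves (16).

*Step 3: translation invariance.* On $\Omega\times\mathbb R$, with second coordinate $z$, define
$$\mathcal G_n=\sigma\big(\mathbf Y,\ K_{\le-n},\ \beta^n\xi_{-n}+z\big),\qquad\mathcal G=\bigcap_n\mathcal G_n .$$
We do not complete these σ-fields. The recursion shows that they decrease with $n$. We claim that if $\psi$ is bounded and $\mathcal G$-measurable, then $\psi(\omega,\cdot)$ is Lebesgue-a.e. constant for almost every $\omega$.

For $j\in\mathbb Z$, put $\psi_j(\omega,z)=\psi(T^j\omega,\beta^jz)$. This function is also $\mathcal G$-measurable, because
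$$\beta^n\xi_{-n}(T^j\omega)+\beta^jz=\beta^j\big(\beta^{n-j}\xi_{j-n}(\omega)+z\big).$$
Let $\Psi=(\psi_j)_{j\in\mathbb Z}$, and use the norm $\|\Phi\|=\sum_j2^{-|j|}\int|\Phi_j(z)|e^{-|z|}dz$.

For the pair in (16) and all large $n$, (14) gives $\beta^n\xi_{-n}(\omega')=\beta^n\xi_{-n}(\omega)-\eta$. Since $\Psi$ is $\mathcal G_n$-measurable,
$$\Psi(\omega',z)=\Psi(\omega,z-\eta)\quad\text{for all }z.\tag{17}$$
On the other hand, let $\Psi^{(m)}$ be the conditional expectation of $\Psi$ given $(\mathbf Y,K_{>-m},z)$. It takes the same value at $\omega$ and $\omega'$. Martingale convergence gives
$$\mathbb E\|\Psi(\omega,\cdot)-\Psi(\omega',\cdot)\|\le2\,\mathbb E\|\Psi-\Psi^{(m)}\|\to0\qquad(m\to\infty).\tag{18}$$

Define
$$d_r(\omega)=\min_{r\le|x|\le5\beta r}\|\Psi(\omega,\cdot)-\Psi(\omega,\cdot-x)\| .$$
The minimum exists because translation of a uniformly bounded family is continuous in this norm. By (16)–(18), $\mathbb P(d_r\le a)\ge\varepsilon$ for every $a>0$. Hence $\mathbb P(d_r=0)\ge\varepsilon$.

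It follows that, with probability at least $\varepsilon$, $d_{1/i}=0$ for infinitely many $i$. On this event, the periods of $\Psi(\omega,\cdot)$ form a closed subgroup of $\mathbb R$ with arbitrarily small nonzero elements. So every $\psi_j(\omega,\cdot)$ is a.e. constant. The event that all these functions are a.e. constant is $T$-invariant. By ergodicity it has probability one, which proves the claim.

*Step 4: the posterior has full dimension.* Let $G$ be an independent standard Gaussian and set $z=aG$, with $a>0$. By Step 3, $G$ is independent of $\mathcal G$. Reverse martingale convergence gives $\mathbb E[G|\mathcal G_n]\to0$ in $L^2$.

Put $\chi(r)=\mathbb E\operatorname{Var}(G\,|\,\xi_0+rG,\mathbf Y)\le1$. By stationarity,
$$\chi(a\beta^{-n})\ge\mathbb E\operatorname{Var}(G|\mathcal G_n)\to1 .$$
Let $R=\xi_0+\beta^{-n}G$. The I-MMSE identity and bounded convergence yield
$$I(\xi_0;R|\mathbf Y)=\int_{\beta^{-n}}^\infty\chi(r)\frac{dr}r\ge\sum_{j=1}^n\int_1^\beta\chi(a\beta^{-j})\frac{da}a=n\log\beta-o(n).$$
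The same lower bound holds for $I(\xi_0;R|Y^n)$, since $h(R|Y^n)\ge h(R|\mathbf Y)$.

Next, the recursion and (R) give
$$\begin{aligned}h(\xi_0|R,Y^n)&\ge h(\xi_n\,|\,\xi_n+G,K^n,Y^n)-n\log\beta\\&\ge h(\xi_n|K^n,Y^n)-\tfrac12\log(1+\operatorname{Var}\xi_0)-n\log\beta\\&\ge-n\log\beta-O(1).\end{aligned}$$
Adding the two bounds gives $h(\xi_0|Y^n)\ge-o(n)$. Thus $I(\xi_0;Y^n)=o(n)$. ∎

### B. Proof of Theorem 3 and of (3)

Rescale so that $\Delta=1$, and extend the noise to all $t\in\mathbb Z$. We apply Appendix A with
$$\xi_t=Z_t,\qquad K_t=\lfloor Z_t-\beta Z_{t-1}\rfloor,$$
with the observation $V_t=\langle Z_t-\beta Z_{t-1}\rangle$ in place of $Y_t$, and with $v=\langle\cdot\rangle$. This process is ergodic and satisfies (M).

Given $(K^n,V^n)$, each $Z_{n-j}$ with $0\le j\le n$ equals $\beta^{-j}Z_n$ plus a known number. Hence $Z_n$ is conditionally Gaussian with variance
$$\sigma^2\Big/\sum_{j=0}^n\beta^{-2j}\ \ge\ \sigma^2(1-\beta^{-2}).$$
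This proves (R). It also shows that $V_{n+1}$ is conditionally a Gaussian of variance at least $\beta^2\sigma^2$, reduced modulo one. For its density $f$, we have $h(f)\ge-\log\int f^2$, and Parseval's identity gives the lower bound in (3). The upper bound holds because $V_t\in[0,1)$.

*Sufficiency in (i).* Let $\tilde V=(\langle Z_1\rangle,V_2,V_3,\dots)$. Whatever the source sequence, the decoder can compute
$$\tilde V=(\langle Y_1\rangle,\langle Y_2-\beta Y_1\rangle,\langle Y_3-\beta Y_2\rangle,\dots).$$
Given $Z_0$, the variables $V_1$ and $\langle Z_1\rangle$ differ by a known rotation of the circle, and $Z_0$ is independent of $Z^\infty$. Therefore $h(V^n|Z_0)=h(\tilde V^n)$ and
$$H(K^n|Z_0,V^j)=H(Z^n|\tilde V^j),\qquad n\le j\le\infty .\tag{19}$$
The vector $(Z_1,Z_2-\beta Z_1,\dots,Z_n-\beta Z_{n-1})$ has differential entropy $nh(Z_1)$. Splitting it into integer and fractional parts gives
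$$H(Z^n|\tilde V^n)=nh(Z_1)-h(\tilde V^n)=nh(Z_1)-h(V^n)+I(Z_0;V^n).\tag{20}$$

If $\delta>0$, then (10), (19), (20) and Proposition 9 give $\delta=h(Z_1)-\bar h(\beta,\sigma)$. This is nonpositive by (4), a contradiction. So $\delta=0$. By (9) and (19), $Z^\infty$ is almost surely a function of $\tilde V$. The decoder subtracts it from $Y^\infty$.

*Part (ii).* For any gain $\beta'>1$, at noise variance $N$,
$$H(X_1^n|Y^n)\le H(Z^n|\tilde V^n)=n\delta(\beta')+o(n).$$
By (8), the cost at noise variance $N'$ is at most $2\delta(\beta')/(1/N'-1/N)$.

By (10) and (20), $\delta(\beta')=\inf_n\big[h(Z_1)-\frac1nh(\tilde V^n)\big]$. The density of $\tilde V^n$ on the torus is positive and jointly continuous in its argument and in $\beta'$. Thus $\delta$ is an infimum of continuous functions and is upper semicontinuous. Since $\delta(\beta)=0$, both claims follow.

*Part (iii).* Let $\sum_{j=0}^da_j\beta^{d-j}=0$, with integers $a_j$ and $a_0\ne0$. Put $\epsilon_i=\sum_{j\le i}a_j\beta^{i-j}$, so that $\epsilon_0=a_0$ and $\epsilon_d=0$. The trajectories of length $n$ form the lattice
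$$\mathcal L=\{x\in\mathbb R^n:\ x_s-\beta x_{s-1}\in\mathbb Z\text{ for }1\le s\le n\},\qquad x_0=0 .$$
The trajectory $x$ has probability $\Pi(x)=\prod_sp(x_s)$, where $p(u)=\mathbb P(|X_0-u|<\frac12)\in(0,1)$.

Fix $t\le n$. Let $w\in\mathcal L$ have $w_{t+i}=\epsilon_i$ for $0\le i<d$ and $t+i\le n$, and zeros elsewhere. For any estimator of $X_{1,t}$ from $Y^n$, let $r(x)$ be its mean squared error given the trajectory $x$. The norm of $w$ is bounded independently of $t$ and $n$, so the output densities $\phi_x$ and $\phi_{x+w}$ satisfy
$$r(x)+r(x+w)\ge\frac{a_0^2}2\int\min(\phi_x,\phi_{x+w})\ge c_0>0 .$$
Also $\min\{\Pi(x),\Pi(x+w)\}\ge\Pi(x)\prod_{s:w_s\ne0}p(x_s+w_s)$. Summing over $\mathcal L$ and using $|U_s|\le\frac12$,
$$2\sum_x\Pi(x)r(x)\ge c_0\prod_{i<d}\mathbb E\min_{|u|\le1/2}p(X_0+u+\epsilon_i)>0 .$$
The bound does not depend on $t$ or $n$. Let $n\to\infty$.

*Necessity in (i).* By Fubini's theorem, a decoder as in (i) succeeds for every random source independent of the noise. Part (iii) then forces $\beta$ to be transcendental.

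To obtain (4), use the source $X_{0,t}=\sum_{s\le t}\beta^{t-s}B_s$, where $B_1,B_2,\dots$ are i.i.d. and uniform on $\{0,\dots,M-1\}$. Then $X_{1,t}=X_{0,t}$, and recovery implies $H(B_1|Y^j)\to0$. By the chain rule,
$$H(B^n|Y^n)=\sum_{j\le n}H(B_1|Y^j)=o(n).$$
For $t\ge2$ we have $Y_t-\beta Y_{t-1}=B_t+K_t+V_t$. Therefore
$$n\log M-o(n)=h(Y^n)-nh(Z_1)\le h(Y_1)+h(V^{n-1})+(n-1)H(B_2+K_2)-nh(Z_1).$$
It follows that
$$h(Z_1)-\bar h\le H(B_2+K_2)-\log M\le H\big(\lfloor(B_2+K_2)/M\rfloor\big).$$
The last integer variable has mean absolute value $\mathbb E|K_2|/M$. Its entropy therefore tends to zero as $M\to\infty$, which proves (4). ∎

### C. Proof of Theorem 6

Put $\xi_t=\theta_t+W_{2,t}\in[0,L)$ and $A_t=(W_{1,t},W_{2,t})$. Then $\xi_t$ is a Markov chain, $A_t$ is a function of $\xi_t$, and
$$\xi_t=\beta\xi_{t-1}+K_t,\qquad K_t=W_{2,t}-\lfloor\beta\xi_{t-1}\rfloor .$$
Assume $\beta\ge8m$.

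*The stationary law.* We use a variation estimate of Lasota–Yorke type [20]. For $a=(i,j)$, let
$$w_a(x)=\mathbb P(q_i(X_0)=j)\,\mathbf 1\{x\in J_i+j\}.$$
Then $\sum_{a}\sum_{k\in\mathbb Z}w_a(x+k)=1$ for every $x$, and $\sum_a\operatorname{TV}(w_a)=2m$, where TV is the total variation on $\mathbb R$. If $\xi_{t-1}$ has density $f$, then $(K_t,A_t,\xi_t)$ has density
$$\mathcal T_{k,a}f(x)=\beta^{-1}f\big((x-k)/\beta\big)\,w_a(x).$$

Let $f$ be right-continuous, compactly supported and of bounded variation. Comparing a Riemann sum with its integral gives
$$\Big|\beta^{-1}\sum_kf\big((x-k)/\beta\big)-\int f\Big|\le\frac{\operatorname{TV}(f)}\beta .\tag{21}$$
Apply the product rule $d(gw)=w\,dg+g(\cdot-)\,dw$. The terms containing $df$ contribute at most $\operatorname{TV}(f)/\beta$. By (21), those containing $dw_a$ contribute at most $2m(|\int f|+\operatorname{TV}(f)/\beta)$. Since $(2m+1)/\beta\le\frac12$, we obtain, with $\mathcal T=\sum_{k,a}\mathcal T_{k,a}$,
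$$\operatorname{TV}(\mathcal Tf)\le\tfrac12\operatorname{TV}(f)+2m\Big|\int f\Big|,\tag{22}$$
$$\sum_{k,a}\operatorname{TV}(\mathcal T_{k,a}f)\le\tfrac12\operatorname{TV}(f)+2m\int f\qquad(f\ge0).\tag{23}$$

By (22), $\mathcal T$ is a contraction on the probability densities of bounded variation supported in $[0,L]$. Its fixed point $f_*$ has $\operatorname{TV}(f_*)\le4m$. By approximation, $\mathcal T^nf\to f_*\int f$ in $L^1$ for every $f\in L^1[0,L]$. The stationary chain is therefore mixing, and it remains ergodic when the memoryless channel outputs are included. Condition (M) holds, with $v=0$.

By (21), the stationary density of $\theta_1=\langle\beta\xi_0\rangle$ is within $4m/\beta\le\frac12$ of one. It thus suffices to prove the theorem for almost every $\xi_0$ under the stationary law. The ergodic theorem, applied to the mean squared error of the quantizer $W_{1,t}$, also gives the stated power bound.

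*Condition (R).* Let $f_n$ be the conditional density of $\xi_n$ given $(K^n,A^n)$. Iterating (23) from $f_*$ gives $\mathbb E\operatorname{TV}(f_n)\le4m$. A density is bounded by its variation, and $Y^n$ depends on the chain only through $A^n$. Jensen's inequality gives
$$h(\xi_n|K^n,Y^n)\ge h(\xi_n|K^n,A^n)\ge-\log(4m).$$

*Exactness.* By (21), the conditional law of $A_{n+1}$ given $(K^n,A^n)$ is within expected $\ell^1$ distance $4m/\beta$ of the nominal law, for every $n\ge0$. The entropies $H(A)$, $H(A|Y)$ and $H(W_2|W_1)$ are continuous functions of the law of the finite variable $A$. Also $H(K^n|\xi_0)=nH(W_{2,1}|W_{1,1})$. Hence there is $\epsilon(\beta)$, tending to zero as $\beta\to\infty$, such that for all $n$,
$$\begin{aligned}I(\xi_0;Y^n)&\ge I(\xi_0,K^n;Y^n)-H(K^n|\xi_0)\\&\ge H(A^n)-nH(A_1|Y_1)-nH(W_{2,1}|W_{1,1})\\&\ge n\big(\Gamma-\epsilon(\beta)\big).\end{aligned}$$
For large $\beta$ this grows linearly. If $\beta$ is also transcendental, Proposition 9 forces $\delta=0$. By (9), $\xi_0$ and $Y^\infty$ determine all the digits, and so all the states.

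*The cost $S$.* By continuity, $\Gamma>0$ also at some noise variance $N_+>N$. Enlarge $\beta_0$ so that $\delta=0$ there too. At noise variance $N_+$, put $g_d(u)=H(K_1|\xi_0=u,Y^d)\le\log L$. The chain rule gives
$$H(K^n|\xi_0=u,Y^n)\le d\log L+\sum_{t\le n-d}\mathbb E\big[g_d(\xi_{t-1})\,\big|\,\xi_0=u\big].$$
Divide by $n$. By the ergodic theorem and bounded convergence, for almost every $u$ the upper limit is at most $\mathbb Eg_d(\xi_0)$ for every $d$. This tends to $\delta=0$ as $d\to\infty$. Thus $H(X_1^n|\xi_0=u,Y^n)=o(n)$ at noise variance $N_+$, and (8) gives $S=0$ at noise variance $N$. ∎

### D. Proof of Lemma 7 and the small-noise bound

Let $(P',0)$ be achievable, and take a distribution from Theorem 2. We have $\hat X=X_1$ almost surely, and these variables are conditionally independent given $(W_1,W_2,Y)$. So $X_1$ is a function of $(W_1,W_2,Y)$.

The Gaussian likelihood is everywhere positive. Given $(W_1,W_2)$, the law of $X_1$ is therefore equivalent to its posterior given $Y$, and $X_1$ is already a function of $(W_1,W_2)$. Since $X_1$ and $W_2$ are conditionally independent given $(W_1,X_0)$, we also have $X_1=f(W_1,X_0)$. Data processing yields
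$$H(X_1|W_1)\le I(W_2;X_0|W_1)\le I(W_1,W_2;Y)=I(X_1;Y)<\infty.\tag{24}$$

*Proof of Lemma 7.* Choose $P'<P$ and modify this distribution in three steps.

1. With a small probability $\epsilon$, replace $X_1$ by an independent fair sign. Include both this choice and the sign in $W_1$. Then $H(X_1|W_1)$ is multiplied by $1-\epsilon$. By concavity, $I(X_1;Y)$ exceeds $1-\epsilon$ times its former value. So $H(X_1|W_1)<I(X_1;Y)$, and the power stays below $P$.
2. Replace $X_1$ by a finite-valued function of it that is close in $L^2$. The conditional entropy does not increase, and $I(X_1;Y)$ is lower semicontinuous. Both strict inequalities persist.
3. The law of $X_1$, the power and $H(X_1|W_1)$ are now finitely many averages over $W_1$. By Carathéodory's theorem, a finitely supported law of $W_1$ gives the same values.

Take intervals $J_i$ whose lengths are these probabilities, and let $W_2$ index the values of $X_1$. This design has $\Gamma>0$ and $P_{\rm nom}<P$. ∎

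*The bound used in Corollary 4.* Fix $Q$. Let $\mathsf H(D)$ be the least output entropy of a scalar quantizer of $X_0$ with mean squared error at most $D$. Write
$$\mathsf H(D)=h(X_0)-\tfrac12\log(12D)-\kappa(D).$$
The Gish–Pierce theorem [21], in the rigorous form of [22], states that $\kappa(D)\to0$ as $D\to0$. The Shannon lower bound gives $\kappa(D)\le\frac12\log(\pi e/6)$ for all $D$.

Let $N\to0$, and choose an achievable $(P',0)$ with $P'\le P_{\min}+N^2$. By (5), $P'\to0$. The distortion of the quantizer $f(W_1,\cdot)$ has mean $P'$, so it tends to zero in probability. Jensen's inequality gives
$$H(X_1|W_1)\ge\frac12\log\frac{2\pi eQ}{12P'}-o(1).$$
On the other hand,
$$I(X_1;Y)\le\frac12\log\Big(1+\frac{(\sqrt Q+\sqrt{P'})^2}N\Big)=\frac12\log\frac QN+o(1).$$
By (24), $P'\ge(1-o(1))\,\pi eN/6$. Hence $\liminf_{N\to0}P_{\min}/N\ge\pi e/6$. ∎
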